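# When to Match, in Hindsight: The Optimal Randomized Competitive Ratio for Monotone Queue-Length Matching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A platform matches agents in groups containing one agent of each type. Waiting is costly, and the cost of a match is a non-increasing function of the queue lengths. Liu, Zhang, and Zhang (2026) proved that their Cost-Balancing (CB) rule is 2-competitive on finite balanced arrival streams, and that no deterministic rule does better over this cost class. We determine what randomized rules can achieve.

**Methodology/results:** We introduce Hindsight Balancing (HB). It draws one random scale factor for the matching costs and then tracks the optimum of the history observed so far. On every finite balanced stream chosen independently of the draw, its expected cost is at most $e/(e-1)\approx1.582$ times the clairvoyant optimum. No randomized rule has a smaller ratio over the class. If every matching cost is at least a fraction $\theta$ of the largest one, the exact ratio is $e/(e-1+\theta)$. Retuning CB cannot give the improvement: a single instance forces a ratio arbitrarily close to 2 for all values of its parameter. The guarantee extends to fixed consumption vectors and monotone nonlinear waiting costs.

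**Managerial implications:** A platform should weigh a matching cost against only the waiting that paying this cost would have avoided. Doing so, with one random draw and no forecasts, cuts the worst-case expected excess over the clairvoyant cost from 100% to about 58%.

## 1. Introduction

A matching platform that waits obtains a thicker pool and cheaper matches, but its users bear the delay. Liu, Zhang, and Zhang (2026), henceforth LZZ, isolate this timing decision in a model where matching costs depend only on queue lengths. Their rule $CB_\alpha$ matches when the current matching cost is at most $\alpha$ times the waiting cost accrued since the previous match. Their main theorem bounds its competitive ratio by $1+\max\{\alpha,1/\alpha\}$. They also prove a lower bound of 2 for deterministic policies.

That lower bound places each arrival just after the policy has matched, so it relies on the policy being predictable. In simple rent-or-buy problems, a random threshold defeats such an adversary. Here two obstacles arise. First, matching costs keep falling as agents arrive, and we show that drawing $\alpha$ at random then gains nothing. Second, matches interact, because each one thins the pool for the next. The best time for the $k$-th match, taken alone, may come after the best time for the $(k+1)$-st.

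We handle both obstacles by deciding *how many* matches should have been made by now. The answer comes from an offline problem on the observed history, with matching costs scaled by a factor $z\in[0,1]$. The resulting policy pays exactly the value of this problem in waiting cost. Its matching cost is at most the derivative of that value in $z$. Averaging over $z$ gives the optimal ratio.

### Our Contributions

Randomized guarantees are in expectation, for arrival streams that do not depend on the policy's random choices.

1. **The optimal randomized ratio.** Under exactly the assumptions of LZZ's main theorem, HB is $e/(e-1)$-competitive. If matching costs never fall below a fraction $\theta$ of their maximum, the ratio is $e/(e-1+\theta)$, compared with $2-\theta$ for deterministic policies. Each constant is optimal over its cost class (Theorem 1 and Proposition 2).

2. **A separation from cost balancing.** For every $\eta>0$, there is one instance on which every $CB_\alpha$ costs at least $2-\eta$ times the optimum (Proposition 1). In contrast, a coin toss between two HB parameters guarantees $9/5$ on all finite balanced instances (Corollary 1).

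3. **A wider scope.** The factor $e/(e-1)$ holds at every finite horizon of any stream, balanced or not, when unmatched agents may remain at the horizon (Theorem 1). It also holds for fixed consumption vectors and monotone nonlinear waiting costs (Proposition 3).

4. **Two further applications.** A deterministic policy beats 2 on finite balanced instances if the matching cost has diminishing returns and one extra tuple lowers it by a factor of at most $\gamma<1/\ln2$ (Proposition 4). If each dispatch may clear any number of tuples and carries a fixed charge, ratios of 3 (deterministic) and 2.542 (randomized) are attainable (Proposition 5). We do not claim that these bounds are tight.

Section 2 reviews earlier work, and Section 3 states the model, algorithm, and main theorem. Section 4 develops the structure behind HB. Section 5 proves the theorem and presents the lower bounds. Section 6 gives the extensions, and Section 7 concludes. The propositions are proved in the appendix.

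## 2. Literature Review

### 2.1. Competitive Ratio Analysis

The constant $e/(e-1)$ is the optimal randomized ratio for ski rental (Karlin et al. 1994) and for TCP acknowledgment (Seiden 2000, Karlin et al. 2003). The expressions $2-\theta$ and $e/(e-1+\theta)$ are familiar from the Bahncard problem (Fleischer 2001, Karlin et al. 2003). Our distribution for the random parameter, the practice of drawing it only once, and the form of our lower bounds come from this literature.

Wang and Wong (2016) obtain $e/(e-1)$ for many purchases with a submodular cost that is fixed over time. Chawla et al. (2020, Lemma 3.1) obtain it for one purchase whose price falls over time. Our problem has an unknown number of purchases, each with its own falling price, that must be made in a prescribed order.

### 2.2. The Matching-Waiting Trade-off

LZZ is the closest work, and their factor 2 is the best previous guarantee we know for this model. Other models of delayed service use metric matching costs (Emek et al. 2016), costs that depend on the batch served (Bhimaraju et al. 2023, Kawase and Nakayoshi 2024), or a fixed acknowledgment cost with general delays (Bhore et al. 2026). In LZZ's model, the cost of a match also depends on the agents it leaves behind.

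### 2.3. Policies Guided by an Offline Optimum

The values that HB maintains form a work function, a standard tool for metrical task systems (Borodin et al. 1992). Lin et al. (2013) use optima of truncated problems to bound the final optimal trajectory in capacity provisioning, and our Lemma 1 is a statement of that kind.

Lu et al. (2026, Theorem 3.3) prove an $e/(e-1)$ bound for aggregation with static service costs and per-batch maximum delay. They show that their algorithm's service cost is the derivative of its waiting cost in a parameter, and then integrate against an exponential density. Our final integration is the same. The new step is to establish such a relation for ordered matches with falling prices, with the waiting cost identified as the optimal value of a scaled problem.

## 3. Model, Algorithm, and Main Results

### 3.1. The Multi-sided Matching Problem

We use LZZ's model. There are $N\ge2$ types, and $\mathbf A(t)\in\mathbb Z_+^N$ counts the arrivals of each type up to time $t$. Every bounded interval contains finitely many arrivals.

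A queue vector $\mathbf x$ accrues waiting cost at rate $w(\mathbf x)=\sum_i c_ix_i$, where $c_i>0$. Write $C=\sum_i c_i$. If $\mathbf x$ lies in $\mathcal F=\{\mathbf x:\mathbf x\succeq\mathbf 1\}$, the platform may pay $f(\mathbf x)$ to match one tuple, which leaves $\mathbf x-\mathbf 1$. Matches are instantaneous. Simultaneous arrivals are revealed one at a time, and a timer that expires at the time of an arrival is handled first.

**Assumption 1.** The function $f:\mathcal F\to(0,\infty)$ is componentwise non-increasing.

For $\theta\in[0,1]$, let $\mathcal C_\theta$ be the class of such functions with $f(\mathbf x)\ge\theta f(\mathbf 1)$ throughout $\mathcal F$. Thus $\mathcal C_0$ is the full class studied by LZZ.

An instance is *finite and balanced* if exactly $K$ agents of each type arrive, for some $K\ge1$. The cost $J^\pi$ of a policy is its total waiting and matching cost, and is infinite unless it makes all $K$ matches. The clairvoyant minimum is $J^{OPT}$.

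An online policy knows $f$ and $w$, but not $K$ or future arrivals. It is *$\rho$-competitive* if $\mathbb E[J^\pi]\le\rho J^{OPT}$ on every fixed finite balanced instance.

For an arbitrary stream, $J_T^\pi$ denotes the cost incurred in $[0,T]$. Its clairvoyant minimum, with no requirement to empty the queues, is $J_T^{OPT}$.

### 3.2. The Hindsight-Balancing Algorithm

Fix $\theta$ with $f\in\mathcal C_\theta$, and put $\ell=\theta f(\mathbf 1)$. Every match costs at least $\ell$, so the algorithm works with the net price $f-\ell$. The choice $\theta=0$ is always allowed.

The algorithm keeps one balance $D_m$ for each number $m$ of tuples that it could match now. This balance is the extra cost, in hindsight and at scaled prices, of having made $m$ more matches.

**Algorithm 1: $HB_z$, for $z\in[0,1]$.** Let $\mathbf x$ be the current queue vector and $n=\min_i x_i$. Maintain $D_0=0$ and $D_1,\dots,D_n$.

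1. As time passes, decrease each $D_m$ at rate $mC$.
2. At an arrival, update $\mathbf x$ and $n$. If $n$ has increased, set $D_n=\infty$. Then, for $m=1,\dots,n$ in order, set
$$D_m\leftarrow\min\Big\{D_m,\ D_{m-1}+z\big[f(\mathbf x-(m-1)\mathbf 1)-\ell\big]\Big\}.$$
3. Whenever $D_m=0$ for some $m\ge1$, let $m^*$ be the largest such index. Match $m^*$ tuples, update $\mathbf x$ and $n$, and relabel $D_m\leftarrow D_{m+m^*}$.

The randomized policy $HB$ draws $Z$ once, with
$$\Pr(Z\le z)=\frac{e^z-1+\theta}{e-1+\theta},\qquad 0\le z\le1,\tag{1}$$
and runs $HB_Z$. Each event takes $O(n+1)$ arithmetic operations and evaluations of $f$.

With $\theta=0$ and a lone tuple, $HB_z$ behaves like $CB_{1/z}$. The rules differ when an arrival lowers the price. CB counts all waiting since the last match toward the new price. HB counts toward each price only the waiting incurred after that price became available.

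### 3.3. Main Result

**Theorem 1.** *Let $\theta\in[0,1]$ and $f\in\mathcal C_\theta$.*

*(i) On every finite balanced instance,*
$$\mathbb E[J^{HB}]\le\frac{e}{e-1+\theta}\,J^{OPT}.$$
*In particular, Assumption 1 alone gives the ratio $e/(e-1)$.*

*(ii) On every finite balanced instance, $J^{HB_1}\le(2-\theta)J^{OPT}$.*

*(iii) If HB is run with $\theta=0$, then for every fixed arrival stream and every $T\ge0$,*
$$\mathbb E[J_T^{HB}]\le\frac e{e-1}\,J_T^{OPT}.$$

Part (i) is the main improvement, and part (ii) gives the deterministic constant for comparison. In part (iii), the policy does not know $T$. Dividing by $T$ and taking upper limits therefore gives the same factor for long-run average expected cost.

A few parameter values capture much of the gain.

**Corollary 1.** *Suppose Assumption 1 holds, and take $\theta=0$. For an integer $m\ge1$, let $\lambda=1+1/m$ and $\rho_m=\lambda^m/(\lambda^m-1)$. Run $HB_{i/m}$ with probability proportional to $\lambda^{i-1}$, for $i=1,\dots,m$. This policy is $\rho_m$-competitive, and each realization costs at most $(m+1)J^{OPT}$.*

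Here $\rho_2=9/5$ and $\rho_m\to e/(e-1)$. The corollary also applies to calibration. For any probability distribution over finite balanced instances, the best of these $m$ deterministic policies has expected cost at most $\rho_m\mathbb E[J^{OPT}]$.

## 4. The Hindsight-Balancing Principle

This section identifies $HB_z$ with the solution of a scaled offline problem and derives its two cost components.

### 4.1. Schedules and the Scaled Problem

To separate simultaneous events, we insert before each arrival an artificial unit of time in which no waiting cost accrues. Costs are unchanged, and the arrival epochs become $0<a_1<a_2<\cdots$. The balances do not move in artificial time, so this device is needed only in the analysis.

Let $q(t)=\min_iA_i(t)$. For $0\le j\le q(t)$ and $1\le k\le q(t)$, define
$$h_j(t)=w(\mathbf A(t)-j\mathbf 1),\qquad p_k(t)=f(\mathbf A(t)-(k-1)\mathbf 1)-\ell,$$
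with $h_j=0$ in artificial time. These are the waiting rate after $j$ matches and the net price of the $k$-th match. The lemmas below use only two of their properties.

- **(P1)** The rate $h_j(t)$ is nonnegative, locally integrable in $t$, and non-increasing in $j$.
- **(P2)** The price $p_k(t)$ is nonnegative and non-increasing in $t$. Both $p_k$ and the non-decreasing function $q$ are constant on each interval $[a_n,a_{n+1})$.

A *schedule* is a non-decreasing, right-continuous, integer-valued function $R$ with $0\le R\le q$. Its $k$-th match occurs at $s_k(R)=\min\{t:R(t)\ge k\}$. Its waiting cost and net matching cost up to $t$ are
$$W_t(R)=\int_0^t h_{R(u)}(u)\,du,\qquad M_t(R)=\sum_{k\le R(t)}p_k(s_k(R)).$$
For $z\ge0$, define
$$V_z(t,j)=\min_{R:\,R(t)=j}\{W_t(R)+zM_t(R)\},\qquad V_z(t)=\min_{0\le j\le q(t)}V_z(t,j).$$
Let $R_z(t)$ be the largest $j$ attaining the second minimum. It depends only on the history up to $t$.

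Call a schedule *prompt* if it jumps only at arrival epochs. Moving every match back to the most recent arrival epoch preserves feasibility and prices, by (P2). It does not increase waiting, by (P1). The minima above are therefore attained within the finite set of prompt schedules on $[0,t]$.

Consequently, if $(u,t]$ contains no arrival,
$$V_z(t,j)=V_z(u,j)+\int_u^t h_j(v)\,dv.\tag{2}$$
At an arrival epoch $a$, distinguishing whether the $j$-th match occurs at $a$ gives
$$V_z(a,j)=\min\{V_z(a-,j),\ V_z(a,j-1)+zp_j(a)\},\tag{3}$$
where undefined terms are infinite. Deleting the matches made at $a$ cannot increase the cost up to $a$, so $V_z(a)=V_z(a-)$. Thus $V_z(t)$ is continuous in $t$.

### 4.2. Monotonicity of the Hindsight Optimum

Matches cannot be undone, so $R_z$ can be implemented only if it never decreases. We prove a stronger fact.

**Lemma 1.** *For every $z\ge0$ and $T\ge0$, some schedule $R^*_{z,T}$ attaining $V_z(T)$ satisfies*
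$$R^*_{z,T}(t)\ge R_z(t)\quad\text{for all }t\le T,\qquad R^*_{z,T}(T)=R_z(T).$$
*Moreover, $R_z$ is a schedule.*

*Proof.* Let $a_1,\dots,a_n$ be the arrival epochs up to $T$. Among prompt schedules attaining $V_z(T)$, choose $R^*$ so that $(R^*(a_n),\dots,R^*(a_1))$ is lexicographically largest.

Suppose that $R^*(t)<j:=R_z(t)$ for some $t\le T$. Let $Q$ be a prompt schedule attaining $V_z(t,j)=V_z(t)$, and define
$$R'(u)=\begin{cases}Q(u),&u\le t,\\ \max\{R^*(u),j\},&t<u\le T.\end{cases}$$
This is a prompt schedule. On $[0,t]$, its scaled cost is $V_z(t)$, which is at most that of $R^*$. On $(t,T]$, its waiting cost is at most that of $R^*$ by (P1). Its matches in $(t,T]$ are those matches of $R^*$ with rank above $j$, made at the same times and prices. Hence $R'$ also attains $V_z(T)$.

At the last arrival epoch not after $t$, the schedule $R'$ is strictly above $R^*$. At all later epochs it is at least $R^*$. This contradicts the choice of $R^*$, so $R^*\ge R_z$ on $[0,T]$.

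Since $R^*(T)$ minimizes $V_z(T,\cdot)$ and $R_z(T)$ is the largest minimizer, the two are equal. For $t\le T$, we obtain $R_z(t)\le R^*(t)\le R^*(T)=R_z(T)$. Thus $R_z$ is non-decreasing.

Finally, every feasible $j>R_z(t)$ is strictly suboptimal at $t$. By (2), it remains so shortly after $t$. Hence $R_z$ is right-continuous. ∎

Algorithm 1 implements $R_z$. To see this, let $j$ be the current number of matches and set $D_m=V_z(t,j+m)-V_z(t,j)$. Equation (2) gives Step 1. At an arrival, $V_z(\cdot,j)$ is unchanged: it equals the overall minimum just before the arrival, it cannot rise by (3), and that minimum is continuous. Equation (3) then gives Step 2. Step 3 moves to the largest minimizer, which by Lemma 1 is never below $j$.

### 4.3. The Two Cost Components

**Lemma 2.** *Fix $T$, and write $\mu_z=M_T(R^*_{z,T})$.*

*(a) $W_T(R_z)=V_z(T)$.*

*(b) $M_T(R_z)\le\mu_z$.*

*(c) The function $z\mapsto V_z(T)$ is continuous, non-decreasing, and piecewise linear. It satisfies*
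$$V_y(T)\le V_z(T)+(y-z)\mu_z\qquad\text{for all }y,z\ge0.\tag{4}$$
*In particular, $\mu_z=\partial_zV_z(T)$ for all but finitely many $z$.*

*Proof.* (a) Split $[0,T]$ at the arrival epochs and the jumps of $R_z$. Inside each of the finitely many pieces, $R_z$ equals a constant $j$ and $V_z(t)=V_z(t,j)$. By (2), $V_z(t)$ and $W_t(R_z)$ have the same increments there. Both are continuous and vanish at zero.

(b) By Lemma 1, the two schedules make the same number of matches by $T$, and $R_z$ makes each of them no earlier than $R^*_{z,T}$ does. Apply (P2).

(c) The function is the minimum of finitely many affine functions with nonnegative slopes, one for each prompt schedule. Evaluating $R^*_{z,T}$ at scale $y$ gives (4). At any $z>0$ where the derivative exists, (4) forces it to equal $\mu_z$. ∎

## 5. Competitive Ratio Analysis

### 5.1. Proof of the Main Theorem

For a fixed horizon $T$, abbreviate $V_z=V_z(T)$. By Lemma 2(c), for every $\gamma>0$,
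$$\int_0^1e^{z/\gamma}(V_z+\gamma\mu_z)\,dz=\int_0^1\frac{d}{dz}\big(\gamma e^{z/\gamma}V_z\big)\,dz=\gamma\big(e^{1/\gamma}V_1-V_0\big).\tag{5}$$

*Proof of Theorem 1.* We begin with (iii). Here $\ell=0$, so $V_1=J_T^{OPT}$. Lemma 2 gives $J_T^{HB_z}\le V_z+\mu_z$. The density of $Z$ is $e^z/(e-1)$, so (5) with $\gamma=1$ yields
$$\mathbb E[J_T^{HB}]\le\frac{eV_1-V_0}{e-1}\le\frac e{e-1}J_T^{OPT}.$$

Now take a finite balanced instance and any $\theta$. Restricting an optimal schedule to $[0,T]$ shows that, for all $T$ and all $z\in[0,1]$,
$$V_z(T)+K\ell\le V_1(T)+K\ell\le J^{OPT}.\tag{6}$$
After the last arrival, a schedule with fewer than $K$ matches accrues waiting cost at rate at least $C$. Choose $T$ more than $J^{OPT}/C$ after the last arrival. Lemma 2(a) and (6) then force $R_z(T)=K$ for all $z\in[0,1]$. Therefore
$$J^{HB_z}\le V_z+\mu_z+K\ell.\tag{7}$$
Each net price is at most $(1-\theta)f(\mathbf 1)$, so
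$$\theta\mu_z\le(1-\theta)K\ell.\tag{8}$$

For (i), the distribution (1) has an atom of mass $\theta/(e-1+\theta)$ at zero and density $e^z/(e-1+\theta)$ on $(0,1]$. Applying (7), (5), (8), and (6) gives
$$
\begin{aligned}
(e-1+\theta)\,\mathbb E[J^{HB}]
&\le\theta(V_0+\mu_0)+(eV_1-V_0)+(e-1+\theta)K\ell\\
&\le e(V_1+K\ell)-(1-\theta)V_0\\
&\le e\,J^{OPT}.
\end{aligned}
$$

For (ii), inequality (8) is equivalent to $\mu_1\le(1-\theta)(\mu_1+K\ell)$. Since $\mu_1\le V_1$, inequality (6) gives $\mu_1\le(1-\theta)J^{OPT}$. Substituting in (7) yields $J^{HB_1}\le(2-\theta)J^{OPT}$. ∎

*Proof of Corollary 1.* Take $T$ as in (7). By (4), $\mu_{i/m}\le m(V_{i/m}-V_{(i-1)/m})$. Hence
$$J^{HB_{i/m}}\le m\big(\lambda V_{i/m}-V_{(i-1)/m}\big)\le(m+1)J^{OPT}.$$
Multiply the first inequality by $\lambda^{i-1}$ and sum over $i$. The right side telescopes to $m(\lambda^mV_1-V_0)$, while the weights sum to $m(\lambda^m-1)$. ∎

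### 5.2. The Limits of Recalibrating Cost Balancing

One might hope to obtain Theorem 1 by randomizing the parameter of CB. The next result rules this out.

**Proposition 1.** *For every $\eta>0$, there are a function $f$ satisfying Assumption 1 and a finite balanced instance such that*
$$J^{CB_\alpha}\ge(2-\eta)J^{OPT}\qquad\text{for every }\alpha>0.$$

Thus CB cannot beat 2 over the full class when $\alpha$ is drawn at the outset, or even when the best constant $\alpha$ is chosen with knowledge of the instance. The instance has a quiet phase that penalizes small $\alpha$ and a busy phase that penalizes large $\alpha$. On that same instance, Corollary 1 shows that $HB_{1/2}$ or $HB_1$ has ratio at most $9/5$.

### 5.3. Optimality of the Factors

**Proposition 2.** *For $0<\theta<1$, define $f_\theta\in\mathcal C_\theta$ by $f_\theta(\mathbf x)=1$ if $\min_ix_i=1$, and $f_\theta(\mathbf x)=\theta$ otherwise. For this function, every randomized online policy has competitive ratio at least $e/(e-1+\theta)$. Every deterministic online policy has ratio at least $2-\theta$.*

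Each $f_\theta$ also belongs to $\mathcal C_0$, so letting $\theta\downarrow0$ gives the lower bound $e/(e-1)$ for the full class. At $\theta=1$, both constants equal 1. Parts (i) and (ii) of Theorem 1 are therefore optimal over $\mathcal C_\theta$ for every $\theta\in[0,1]$. A particular function in the class may admit a smaller ratio.

## 6. Beyond the Base Guarantee

### 6.1. Fixed Consumption and Nonlinear Waiting

Suppose each match consumes a fixed vector $\mathbf r$ of positive integers, and call an instance balanced if its arrivals total $K\mathbf r$. Let $f$ be positive and non-increasing on $\{\mathbf x\succeq\mathbf r\}$, with $f\ge\ell:=\theta f(\mathbf r)$.

Let the waiting rate be $w(t,\mathbf x)$, where the function $w(t,\cdot)$ is revealed by time $t$. Assume that $w$ is non-decreasing in $\mathbf x$ and locally integrable in $t$, with $w(t,\mathbf 0)=0$ and $\int_0^\infty w(t,\mathbf r)\,dt=\infty$.

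**Proposition 3.** *In this setting, let $HB_z$ be the policy that follows $R_z$. Then Theorem 1 and Corollary 1 hold with the same constants.*

### 6.2. A Deterministic Improvement for Slowly Varying Costs

The deterministic lower bound of 2 uses a cost that collapses when one tuple is added. If the cost declines gradually and has diminishing returns, the platform can replace the random draw by an average.

**Proposition 4.** *In the model of Section 3.1, suppose that Assumption 1 holds and that, for some $\gamma\ge1$ and all $\mathbf x\in\mathcal F$ and $i$,*
$$f(\mathbf x)-f(\mathbf x+\mathbf e_i)\ge f(\mathbf x+\mathbf 1)-f(\mathbf x+\mathbf 1+\mathbf e_i),\qquad f(\mathbf x)\le\gamma f(\mathbf x+\mathbf 1).\tag{9}$$
*Then a deterministic online policy is $1/(1-e^{-1/\gamma})$-competitive on finite balanced instances.*

Here $\mathbf e_i$ is the $i$-th unit vector. The ratio is below 2 when $\gamma<1/\ln2\approx1.443$, and it tends to $e/(e-1)$ as $\gamma\downarrow1$. No positive lower bound on $f$ is needed.

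The first condition in (9) holds for the convex, supermodular costs in LZZ's structural analysis. Their power law $\kappa(x_1x_2)^{-\beta}$ satisfies (9) with $\gamma=4^\beta$, so the ratio is below 2 whenever $\beta\le1/4$.

### 6.3. Variable Batches with a Dispatch Charge

Return to Section 3.1, and suppose that matches are executed in *dispatches*. A dispatch may clear any feasible number $b\ge1$ of tuples from the pool $\mathbf x$, at cost
$$S+\sum_{m=0}^{b-1}f(\mathbf x-m\mathbf 1),\qquad S>0.$$
The offline benchmark pays the same charges. Two policies may now have cleared different numbers of agents after equally many dispatches, a situation that LZZ's guarantee excludes.

**Proposition 5.** *Under Assumption 1, the model with a dispatch charge admits a deterministic 3-competitive policy and a randomized $1/(1-e^{-1/2})$-competitive policy on finite balanced instances. The latter ratio is less than $2.542$.*

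## 7. Conclusion

For monotone queue-length matching costs, the optimal randomized competitive ratio is $e/(e-1)$. It is attained by tracking the hindsight optimum at randomly scaled prices. The proof rests on two facts: additional matches never raise the waiting rate, and the price of a given match never rises with time.

The randomized guarantees do not apply when arrivals react to the policy's realized decisions. HB also evaluates $f$ at pools smaller than the current one, whereas CB needs only the current cost, and we have not compared the rules numerically. Abandonment and compatibility networks remain outside the analysis. The optimal constants in Sections 6.2 and 6.3 are open.

## Appendix. Proofs of the Propositions

In A.1 and A.2, agents arrive in complete tuples, and time is scaled so that $C=1$.

### A.1. Proof of Proposition 1

Recall that $CB_\alpha$ matches one tuple as soon as $\mathbf x\in\mathcal F$ and $f(\mathbf x)\le\alpha W$. Here $W$ is the waiting cost accrued since its previous match.

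Take integers $m\ge12$ and $n\ge1$. Put $B=m^2$ and $\delta=3/m\le1/4$, and define
$$f(\mathbf x)=\phi(\min_ix_i),\qquad\phi(j)=\max\{\delta,\ 3-\delta(j-B)^+\}.$$
In the quiet phase, $n$ tuples arrive at times $0,12,\dots,12(n-1)$. In the busy phase, $3n$ tuples arrive at times $12n+i/B$, for $0\le i<3n$.

*Offline cost.* Match each quiet-phase tuple on arrival, at total cost $3n$. In the busy phase, match one tuple whenever the pool reaches $B+m$ tuples, and clear the pool at the last arrival. This phase has waiting cost at most $3n(B+m)/B$ and matching cost at most $3n\delta+3(B+m)$. Hence
$$J^{OPT}\le3n(2+4/m)+3(B+m).\tag{10}$$

*Case $\alpha<1/4$.* A match that empties the pool requires $W\ge3/\alpha>12$. Since the preceding match, the pool can have held at most one tuple. It must therefore have held exactly one tuple for more than 12 time units without another tuple arriving. This is impossible up to time $12n$. So the pool stays nonempty until then, and $J^{CB_\alpha}\ge12n$.

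*Case $\alpha\ge1/4$.* Each quiet-phase tuple is matched alone after a delay of $3/\alpha\le12$. That phase costs $3n(1+1/\alpha)$ and leaves the pool empty.

Let $j^*$ be the least $j\ge B$ with $\phi(j)\le\alpha$. It exists because $\delta\le\alpha$. A pool of $j^*$ tuples accrues waiting cost $j^*/B\ge1$ in one busy-phase gap. Whenever the pool reaches $j^*$, CB therefore matches before the next arrival is processed. The pool never exceeds $j^*$, and every busy-phase match costs at least $\phi(j^*)$.

If $\alpha\ge3$, then $\phi(j^*)=3$, and $J^{CB_\alpha}\ge3n+9n=12n$.

If $1/4\le\alpha<3$, then $j^*>B$, and minimality gives $\phi(j^*)>\alpha-\delta$. Each match is preceded by waiting cost at least $1/\alpha$ times its price. Thus
$$J^{CB_\alpha}\ge3n\Big(1+\frac1\alpha\Big)(1+\alpha-\delta)\ge3n\Big(2+\alpha+\frac1\alpha-5\delta\Big)\ge3n\Big(4-\frac{15}m\Big).$$

The last bound therefore holds for every $\alpha>0$. Compare it with (10), taking $m$ large and then $n$ large. ∎

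### A.2. Proof of Proposition 2

Put $b=1-\theta$. Let $K$ tuples arrive at times $\sigma_1<\dots<\sigma_K$, with gaps $G_k=\sigma_{k+1}-\sigma_k$. If the $k$-th match occurs at $\tau_k$, assign it the waiting cost $\tau_k-\sigma_k$ and its matching cost. These amounts sum to the total cost. The matching cost is 1 before tuple $k+1$ has fully arrived, and $\theta$ afterward.

For each $k<K$, an offline policy may make the $k$-th match at $\sigma_k$ or just after the arrivals at $\sigma_{k+1}$. Any combination of these choices respects the order of the matches. Therefore
$$J^{OPT}\le1+\sum_{k<K}\big(\theta+\min\{G_k,b\}\big).\tag{11}$$

*Randomized policies.* Let the gaps be independent and exponential with mean $b$. Since $\mathbb E\min\{G_k,b\}=b(1-1/e)$, inequality (11) gives
$$\mathbb E[J^{OPT}]\le1+(K-1)\frac{e-1+\theta}{e}.$$

Fix $k<K$, and condition on the policy's random choices and on $G_1,\dots,G_{k-1}$. Let $d\in[0,\infty]$ be the delay after $\sigma_k$ at which the policy would make its $k$-th match if nothing else arrived. If $G_k>d$, the assigned cost is $d+1$. Otherwise, it is at least $G_k+\theta$. Its conditional expectation is therefore at least
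$$\mathbb E\min\{G_k,d\}+\theta+b\Pr(G_k>d)=b(1-e^{-d/b})+\theta+be^{-d/b}=1.$$
The last match also costs at least 1, so $\mathbb E[J^\pi]\ge K$.

If $\pi$ is $\rho$-competitive on every fixed instance, averaging over the gaps gives $K\le\rho\,\mathbb E[J^{OPT}]$. Letting $K\to\infty$ yields $\rho\ge e/(e-1+\theta)$.

*Deterministic policies.* As in LZZ, release each tuple a time $\epsilon>0$ after the policy matches the preceding one. If some tuple is never matched, stop the input; the policy's cost is then infinite. Otherwise, let $d_k$ be its delays, so that $J^\pi=\sum_k(d_k+1)\ge K$.

For all $d\ge0$,
$$d+1\ge(2-\theta)\big(\theta+\min\{d,b\}\big).$$
Indeed, the difference between the two sides is $b(b-d)$ for $d\le b$, and $d-b$ for $d\ge b$. Substituting $G_k=d_k+\epsilon$ in (11) gives
$$\frac{J^{OPT}}{J^\pi}\le\frac1{2-\theta}+\epsilon+\frac1K.$$
Let $\epsilon\downarrow0$ and $K\to\infty$. ∎

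### A.3. Proof of Proposition 3

Set
$$q(t)=\min_i\lfloor A_i(t)/r_i\rfloor,\qquad h_j(t)=w(t,\mathbf A(t)-j\mathbf r),\qquad p_k(t)=f(\mathbf A(t)-(k-1)\mathbf r)-\ell,$$
and insert artificial time as before. Properties (P1) and (P2) hold, so Lemmas 1 and 2 apply.

Section 5.1 uses two further facts. The first is (8), which holds because net prices are at most $(1-\theta)f(\mathbf r)$. The second is that all $R_z$ with $z\in[0,1]$ finish by a common time and incur no cost afterward. After the last arrival, an unfinished schedule has waiting rate at least $w(t,\mathbf r)$. Choose $T$ so that the integral of this rate from the last arrival to $T$ exceeds $J^{OPT}$. Lemma 2(a) and (6) then give $R_z(T)=K$, and $w(t,\mathbf 0)=0$ rules out later costs. The rest of the argument is unchanged. ∎

### A.4. Proof of Proposition 4

We average the randomized schedule and then round it. Averaging is a familiar way to remove randomness under convexity; see Bansal et al. (2015).

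Take $\ell=0$, and let $Z$ have density $e^{z/\gamma}/[\gamma(e^{1/\gamma}-1)]$ on $[0,1]$. Define
$$\bar R(t)=\mathbb E[R_Z(t)],\qquad L(t)=\lfloor\bar R(t)\rfloor,\qquad U(t)=\min\{q(t),L(t)+1\}.$$
These are deterministic functions of the history up to $t$. By bounded convergence, $\bar R$ is right-continuous. It is also non-decreasing and at most $q$, so $L$ and $U$ are schedules. The policy follows $U$.

Choose $T$ as in (7). Then $L(T)=U(T)=K$.

*Step 1: Waiting cost.* We have $U\ge\bar R$, and $h_j(t)$ is affine and non-increasing in $j$. Hence
$$W_T(U)\le\mathbb E[W_T(R_Z)]=\mathbb E[V_Z].$$

*Step 2: Matching cost of $L$.* For an arrival epoch $a$ and $0\le j\le q(a-)$, put
$$\psi_a(j)=\sum_{k\le j}\big(p_k(a-)-p_k(a)\big).$$
The price paid for rank $k$ equals $p_k(T)$ plus all drops in $p_k$ that occur after the match. Every schedule with $R(T)=K$ therefore satisfies
$$M_T(R)=\sum_{k=1}^Kp_k(T)+\sum_a\psi_a(R(a-)).$$
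The drops $p_k(a-)-p_k(a)$ are nonnegative, and they are non-decreasing in $k$ by the first condition in (9). So the piecewise linear interpolation of $\psi_a$ is non-decreasing and convex. Since $L(a-)\le\mathbb E[R_Z(a-)]$, Jensen's inequality gives
$$M_T(L)\le\mathbb E[M_T(R_Z)]\le\mathbb E[\mu_Z].$$

*Step 3: Rounding.* For $k\ge2$, the inequality $U\le L+1$ implies $s_k(U)\ge s_{k-1}(L)$. The second condition in (9) and (P2) give
$$p_k(s_k(U))\le\gamma\,p_{k-1}(s_k(U))\le\gamma\,p_{k-1}(s_{k-1}(L)).$$
The first match of $U$ costs at most $f(\mathbf 1)$, which is exactly the cost of the last match of $L$. Summing yields $M_T(U)\le\gamma M_T(L)$.

The policy's total cost is thus at most $\mathbb E[V_Z+\gamma\mu_Z]$. By (5) and (6), this is at most $J^{OPT}/(1-e^{-1/\gamma})$. ∎

### A.5. Proof of Proposition 5

Take $\ell=0$, and add to $M_t(R)$ a charge of $S$ for each jump of $R$ in $[0,t]$. Define $V_z$, $R_z$, and $\mu_z$ with this cost.

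Moving matches back to arrival epochs can only merge dispatches. Hence prompt schedules still suffice, (2) holds, and $V_z(t)$ is continuous. In the proof of Lemma 1, the schedule $R'$ jumps after $t$ only when $R^*$ does. Lemma 1 and parts (a) and (c) of Lemma 2 therefore remain valid; their proofs do not use (3). So do (6) and the choice of $T$ with $R_z(T)=K$ for all $z\in[0,1]$.

We replace Lemma 2(b) using a budgeting device from joint replenishment with deadlines (Bienkowski et al. 2014). Define a policy $P_z$ that dispatches whenever its number of matches would otherwise fall below $R_z(t)$. It includes all outstanding ranks through $R_z(t)$, which we call *forced*. It then adds as many further feasible ranks as possible, in order, subject to their total price being at most $S$.

Since $P_z\ge R_z$, the policy finishes by $T$, and $W_T(P_z)\le V_z$. We claim that
$$M_T(P_z)\le2\mu_z.\tag{12}$$

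Write $R^*=R^*_{z,T}$, and let $p_k^*$ be the price it pays for rank $k$. Let $t_1<\dots<t_n$ be the dispatch times of $P_z$. Put $u_i=R_z(t_i)$, $v_i=P_z(t_i)$, and $v_0=0$, so that $v_{i-1}<u_i\le v_i$. Let $E_i\le S$ be the total price of the additional ranks $u_i+1,\dots,v_i$.

Since $R^*(t_i)\ge u_i$, each forced rank $k$ costs $P_z$ at most $p_k^*$, by (P2). Charge it to $p_k^*$. The remaining cost is $\sum_{i=1}^n(S+E_i)$, which we charge as follows.

- For $i=n$, charge $S+E_n\le2S$ to a dispatch of $R^*$ in $[0,t_1]$. One exists because $R^*(t_1)\ge u_1\ge1$.
- For $i<n$, if $R^*$ dispatches in $(t_i,t_{i+1}]$, charge $S+E_i\le2S$ to that dispatch.
- Otherwise, $R^*(t_i)=R^*(t_{i+1})\ge u_{i+1}\ge v_i+1$. Rank $v_i+1$ was thus feasible at $t_i$ and was omitted because of the budget. By (P2),
$$E_i\le\sum_{k=u_i+1}^{v_i}p_k^*,\qquad S<\sum_{k=u_i+1}^{v_i+1}p_k(t_i)\le\sum_{k=u_i+1}^{v_i+1}p_k^*.$$
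Charge $E_i$ and $S$ to these two sums of offline prices.

Each dispatch of $R^*$ receives at most $2S$. Each $p_k^*$ is used at most once for the online price of rank $k$. It is used at most once more for a dispatch charge, because the ranges $(u_i,v_i+1]\subseteq(u_i,u_{i+1}]$ are disjoint. This proves (12).

It follows that $J^{P_z}\le V_z+2\mu_z$. For $z=1$, this is at most $3V_1\le3J^{OPT}$. If $Z$ has density proportional to $e^{z/2}$ on $[0,1]$, then (5) with $\gamma=2$ gives
$$\mathbb E[J^{P_Z}]\le\frac{J^{OPT}}{1-e^{-1/2}}.\qquad∎$$
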